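# Label noise plants a backdoor: a square-root law of adversarial risk for deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolating label noise forces adversarial risk, but the general guarantee needs exponentially many samples. Paleka and Sanyal attributed the much faster effect seen in experiments to the inductive bias of neural networks. We prove such an effect and compute it exactly. Our inputs consist of an arbitrary signal and a high-dimensional nuisance of norm about $\tau$, and each of $m$ labels is flipped with probability $\eta$. For minimum-norm ReLU networks of any fixed depth and unbounded width, the adversarial risk jumps from $0$ to $1$ at the radius
$$\rho^*=\frac{(1-2\eta)\,\tau}{2\sqrt{\eta(1-\eta)\,m}}.$$
One vector, determined by the training set, attacks almost every input of every such network. We extend the formula to non-uniform noise, obtain targeted attacks for any number of classes, and show that a small rate of uniform noise is a nearly optimal label-flipping attack. Finally, we prove a distribution-free bound for the limits of gradient flow on two-layer leaky ReLU networks.

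## 1 Introduction

Neural networks can fit mislabeled examples and still classify new inputs well. Their robustness suffers much more: Sanyal et al. (2021) observed that adversarial error grows rapidly with the noise rate. Paleka and Sanyal (2023) proved that, for every compactly supported distribution, all interpolators become vulnerable once the mislabeled points cover the support. In general this takes a number of samples exponential in the dimension, and they showed that arbitrary classifiers allow nothing better. They argued that the explanation must lie in the inductive bias of neural networks, and illustrated this with a hand-made class of T-shaped decision regions.

Counting parameters cannot give this explanation for very wide networks. The laws of robustness of Bubeck and Sellke (2021), von Berg et al. (2026) and Shmalo (2026) all become vacuous as the width grows.

Results that use the bias of training concern shallow models. Hao and Zhang (2024) and Hou (2026) treat linear and kernel regression. The closest works are Vardi et al. (2022) and Frei et al. (2023). They show that gradient flow on two-layer ReLU networks creates a universal perturbation, for nearly orthogonal points and nearly orthogonal clusters respectively. The square-root scale, and the use of a signed sum of inputs as the attack, first appear there. In those works the vulnerability comes from the geometry of the task and needs no label noise.

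We allow an arbitrary classification task, any fixed depth and unbounded width. We determine what a minimum-norm interpolator computes around a typical test point: the regression function of the signal, plus one steep linear function that stores all of the label noise. This linear function is nearly zero on test data, so test accuracy does not reveal it. It acts as a backdoor, because a small step along its gradient changes almost every prediction.

**Overview.** Section 2 contains our main result (Theorem 2), the resulting sharp threshold (Corollary 3), and a version for several classes (Theorem 4). Section 3 discusses sample size and shows that both the noise and the inductive bias are needed (Proposition 5). Section 4 treats non-uniform noise and poisoning (Theorem 6). Section 5 replaces norm minimization by gradient flow (Theorem 7). Full proofs are in the appendices.

## 2 Adversarial risk of minimum-norm interpolators

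**Our setting.** We use a version of the data model of Zhou et al. (2020) and Shamir (2022). An input is $x=(s,\xi)\in\mathbb R^k\times\mathbb R^d$.

- The *signal* $s$ has an arbitrary compactly supported law $\nu$. The ground truth $f^*(s)\in\{\pm1\}$ is any measurable function.
- The *nuisance* is $\xi=\tau(s)\zeta$. The coordinates of $\sqrt d\,\zeta$ are i.i.d. from a fixed sub-Gaussian law with mean $0$ and variance $1$. The measurable scale $\tau(s)$ is bounded away from $0$ and $\infty$.
- The label $y$ is $-f^*(s)$ with probability $\eta(s)$, and $f^*(s)$ otherwise. The vector $\zeta$ is independent of $(s,y)$.

We call the classes *separated* if they lie at positive distance within the support of $\nu$. Vector norms are Euclidean unless stated otherwise. The adversarial risk of a real-valued $f$ is
$$\mathcal R_{\mathrm{Adv},\rho}(f)=\mathbb P_x\big[\exists\,\delta:\ \|\delta\|\le\rho,\ f^*(s)f(x+\delta)\le0\big].$$

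A network of depth $L\ge2$ is
$$f(x)=W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L,\qquad \sigma(t)=\max(t,\alpha t),\quad 0\le\alpha<1.$$
Its *cost* is $\sum_l\|W_l\|_F^2$. It *interpolates* an i.i.d. sample $(x_i,y_i)_{i\le m}$ if $y_if(x_i)\ge1$ for all $i$. It is a *minimum-norm interpolator* if, in addition, its cost is within a factor $1+o(1)$ of the infimum over interpolators of the same widths. This is the usual idealization of training with small weight decay (Wei et al., 2019). The first hidden width tends to infinity at any rate, and the other widths are arbitrary.

We keep $\nu,f^*,\tau,L,\alpha$ fixed and let $m\to\infty$ in one of two regimes.

- **Dense noise.** The function $\eta$ is fixed, $0<\eta(s)<1$ with positive probability, and $d/m\to\infty$. We put $\beta(s)=(1-2\eta(s))f^*(s)$.
- **Sparse noise.** The classes are separated, $\eta$ does not depend on $s$, $\eta\to0$, $\eta m\to\infty$, and $d/(\eta m\log m)\to\infty$. We put $\beta=f^*$. Here $m$ can be any polynomial in $d$.

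The symbol $o(1)$ denotes convergence to zero in probability over the training set, uniformly over minimum-norm interpolators.

For comparison, we recall the known guarantee.

**Theorem 1** (Paleka and Sanyal, 2023). *Let a compact set of probability $q>0$ be covered by $N$ balls of radius $\rho/2$. Under uniform noise, if $m\ge\frac{8N}{q\eta}\log\frac{2N}{p}$, then with probability $1-p$ every interpolating classifier has $\mathcal R_{\mathrm{Adv},\rho}\ge q/4$.*

Our result is stated in terms of a number and a vector:
$$M=m\,\mathbb E\,\frac{(y-\beta(s))^2}{\tau(s)^2},\qquad w^*=\sum_{i=1}^m\frac{y_i-\beta(s_i)}{\tau(s_i)^2}\,\xi_i. \tag{1}$$
We view $w^*$ as an input vector whose signal coordinates are zero. Neither quantity depends on the network.

**Theorem 2.** *In either regime, $\|w^*\|=(1+o(1))\sqrt M$, and every minimum-norm interpolator $f$ has the following properties.*

1. *The first layer has asymptotic rank one. For some vector $a$,*
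$$\left\|\frac{W_1}{\|W_1\|_F}-\frac{a\,w^{*\top}}{\|w^*\|}\right\|_F=o(1).$$
2. *Fix $C,\varepsilon>0$. Outside a set of probability $o(1)$, every test point $x$ with $0<\eta(s)<1$ satisfies*
$$\big|f(x+\delta)-\beta(s)-\langle w^*,\delta\rangle\big|\le\varepsilon$$
*for all $\delta$ such that $\|\delta\|\le C/\sqrt M$ and $|\beta(s)+\langle w^*,\delta\rangle|\le1$.*
3. *For every fixed $c>0$,*
$$\mathbb P\big[\eta(s)>0,\ f^*(s)\beta(s)<c\big]-o(1)\ \le\ \mathcal R_{\mathrm{Adv},\,c/\sqrt M}(f)\ \le\ \mathbb P\big[f^*(s)\beta(s)\le c\big]+o(1).$$

*Proof sketch.* Let $B=\prod_l\|W_l\|_F$. A network that approximates $\beta$, and fits the residuals with one linear neuron, has $B\approx\sqrt M$. At this norm no network can correlate with the noise through the signal alone. The nuisance must therefore supply the residuals, and this uses up the whole norm budget.

An activation that behaves nonlinearly on the nuisance loses energy, and the budget leaves none to lose. This forces $W_1$ to have rank one. A uniform law of large numbers then carries the linear behavior from training points to test points. Appendix A gives the details.

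The first part of this argument extends Shamir's (2022) reduction of linear margin maximization to a weighted squared hinge loss. Related rank collapse results for deep networks appear in Timor et al. (2023) and Súkeník et al. (2023).

Parts 2 and 3 give the following for uniform noise.

**Corollary 3.** *Let $\tau$ and $\eta<1/2$ be independent of $s$, and put $\rho^*=(1-2\eta)\tau/(2\sqrt{\eta(1-\eta)m})$. In either regime, for every fixed $\varepsilon\in(0,1)$, every minimum-norm interpolator satisfies*
$$\mathcal R_{\mathrm{Adv},(1-\varepsilon)\rho^*}(f)=o(1),\qquad \mathcal R_{\mathrm{Adv},(1+\varepsilon)\rho^*}(f)=1-o(1).$$
*The perturbation $-f^*(s)(1+\varepsilon)\rho^*\,w^*/\|w^*\|$ attains the second bound.*

The attack leaves the signal untouched, so it never changes the true label. It needs no access to the network, and it transfers across depths and widths.

**Remark.** For Gaussian $\zeta$, Corollary 3 also holds in $\ell_\infty$, with threshold $\rho^*\sqrt{\pi/(2d)}$ and attack direction $\operatorname{sign}(w^*)$. Indeed, $\|w^*\|_1=(1+o(1))\sqrt{2dM/\pi}$, and the relevant perturbations have Euclidean norm $O(1/\sqrt M)$. Part 2 gives the attack, and inequality (7) in Appendix A gives robustness below the threshold.

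**More than two classes.** Let $f^*$ take $K$ values, and let the law of $y$ given $s$ depend only on $f^*(s)$. Assume that the probabilities $\pi_{cy}=\mathbb P[f^*(s)=c,\text{ label}=y]$ are fixed and positive. A network now has $K$ outputs. It interpolates if $\operatorname{mar}_{y_i}f(x_i)\ge1$ for all $i$, where $\operatorname{mar}_y z=z_y-\max_{y'\ne y}z_{y'}$. Here we minimize the cost over all widths.

**Theorem 4.** *Let $\tau$ be constant and $d/m\to\infty$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following holds with probability tending to one. Every minimum-norm interpolator has a set $\mathcal T$ of at most $C_\varepsilon$ perturbations, each of norm at most $C_\varepsilon/\sqrt m$, with*
$$\mathbb P_x\big[\text{for every label }y\text{ there is }\delta\in\mathcal T\text{ with }\operatorname{mar}_yf(x+\delta)>0\big]\ge1-\varepsilon.$$

We have no formula for the optimal network in this case. The proof in Appendix B shows instead that a first layer far from bounded rank can be rebuilt at lower cost.

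## 3 Implications on sample size

**The sample size does not grow with the dimension.** For constant $\tau$ and $\rho\le\tau$, a ball of radius $\rho/2$ has probability $e^{-\Omega(d)}$. Theorem 1 therefore needs $e^{\Omega(d)}$ samples. By Corollary 3, as $\rho\to0$ in sufficiently high dimension, minimum-norm networks lose their robustness at
$$m\sim\frac{(1-2\eta)^2}{4\eta(1-\eta)}\cdot\frac{\tau^2}{\rho^2}.$$
This has the $1/\eta$ dependence of the T-shaped example. The role of the head of the T is played by a level set of $\langle w^*,\xi\rangle$, which passes close to almost every input.

**The exponent is not a dimension.** Paleka and Sanyal fitted a power law $\eta\propto\rho^{-\kappa}$ to CIFAR-10 measurements and found $\kappa<2$, too small to be the dimension of the data. Our formula has local exponent below $2$, tending to $2$ as $\eta\to0$, whatever the dimension of the signal. The agreement is only suggestive, since that experiment lies outside our hypotheses.

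**Both the noise and the bias are needed.** Removing either one restores robustness at a constant radius.

**Proposition 5.** *Let the classes be separated, $\tau$ constant, $\sigma$ the ReLU, and $d/m\to\infty$. There is a constant $\rho_0>0$ such that:*

1. *Without label noise, every minimum-norm interpolator has $\mathcal R_{\mathrm{Adv},\rho_0}=o(1)$.*
2. *With uniform noise of fixed rate $\eta\in(0,1/2)$, some interpolator of width $O(m)$ has $\mathcal R_{\mathrm{Adv},\rho_0}=o(1)$ and cost at most $6^{2/L}+o(1)$ times the minimum.*

At depth $18$, the robust interpolator costs only about $22\%$ more than the vulnerable one. Thus no argument that knows the weight norm only up to a constant factor can prove Corollary 3.

## 4 Other label noise models

In the dense regime, Theorem 2 says that a typical point with $0<\eta(s)<1/2$ is at distance
$$(1+o(1))\,\frac{1-2\eta(s)}{\sqrt M},\qquad M=4m\,\mathbb E\,\frac{\eta(s)(1-\eta(s))}{\tau(s)^2},$$
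from the decision boundary. The numerator is local, while the denominator collects noise from the whole distribution.

**Noise on atypical examples is less harmful.** A large $\tau(s)$ describes an example that is far from all others and cheap to memorize. Suppose that half of the mass has scale $\tau_0$ and the other half has scale $\kappa\tau_0$. Moving a small amount of uniform noise onto the second half increases all guaranteed robust radii by a factor of order $\kappa$. This gives a mechanism for two observations of Paleka and Sanyal: human annotators err on examples with high memorization score, and their errors hurt robustness less.

**The damage is not local.** For unrestricted classifiers, noise in a distant tail can be interpolated without affecting the rest of the distribution. Minimum-norm networks behave differently. Any region with a fixed positive noise rate, however small, is vulnerable at radius $1/\sqrt M$, even if nearly all of $M$ comes from the tail.

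**Uniform noise is a nearly optimal poisoning attack.** Consider an adversary who sees the clean training set and flips at most $\eta m$ labels of its choice.

**Theorem 6.** *Let $\tau$ and $\eta\in(0,1/2)$ be constants, $d/m\to\infty$, and $M=4\eta(1-\eta)m/\tau^2$. For every adversary and every fixed $c\in(0,1)$, all minimum-norm interpolators of the poisoned sample satisfy*
$$\mathcal R_{\mathrm{Adv},\,c/\sqrt M}(f)\le\eta+\frac{4\eta(1-\eta)}{(1-c)^2}+o(1).$$

Uniform noise gives risk $1-o(1)$ as soon as $c>1-2\eta$. To reach even risk $1/2$, the adversary needs $c\ge1-O(\sqrt\eta)$. The comparison of Paleka and Sanyal doubles the radius and adds a logarithmic factor to the sample size. It concerns unrestricted interpolators, and their adversary may also insert points, which ours may not.

## 5 The role of the training algorithm

Gradient flow need not find a global minimizer. For leaky ReLU networks with one hidden layer, we can drop both global optimality and the data model.

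Let $F(x)=\sum_ja_j\sigma(\langle w_j,x\rangle+b_j)$ with $\alpha>0$ and parameters $\theta$. Run gradient flow on the summed logistic or exponential loss $\ell$. If the loss ever falls below $\ell(0)$, then $\theta$ converges in direction to a KKT point of
$$\min\tfrac12\|\theta\|^2\quad\text{subject to}\quad y_iF(x_i)\ge1\ \text{ for all }i$$
(Lyu and Li, 2020; Ji and Telgarsky, 2020).

**Theorem 7.** *Take any input distribution with $\|x\|^2+1\le R^2$, any ground truth $f^*(x)$, and uniform label noise. Condition on which labels are flipped, and let $n\ge1$ be the smaller of the numbers of flipped and unflipped labels. The following holds with probability at least $1-p$.*

*If a unit vector $u$ satisfies $y_i\langle u,x_i\rangle\ge\gamma>0$ for all $i$, then for every KKT point $F$ of every width and every $\rho>0$,*
$$\mathcal R_{\mathrm{Adv},\rho}(F)\ \ge\ 1-\frac{(64+2\log(2/p))\,R^2}{\alpha^2\,\gamma\,n\,\rho}.$$
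*The perturbation $-\rho f^*(x)u$ attains this bound.*

No orthogonality is assumed. For example, take any distribution in the unit ball of $\mathbb R^D$, and add independent noise that is uniform on a sphere of radius $\tau\le1$. If $D/m$ is large, the data matrix has least singular value at least $\tau/2$ with high probability. To see this, project away from the unperturbed inputs and apply (3) below to Gaussian vectors. Hence one can take $\gamma=\tau/(2\sqrt m)$, and the risk is close to $1$ at radius $O(1/(\alpha^2\tau\eta\sqrt m))$ for $\eta\le1/2$.

**What remains open?** Our results for deep networks concern near-global minimizers, and they come without a rate of convergence. Our theorems are also limited to noise that can be fitted linearly, so they do not cover $\eta m\gg d$. We have not addressed the formal conjecture of Paleka and Sanyal, which concerns all interpolating networks and lets the sample size grow with the width.

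## A Proof of Theorem 2

Since $\sigma$ is positively homogeneous, scale can be moved between layers. The least cost among the rescalings of a network is $LB^{2/L}$, where $B=\prod_l\|W_l\|_F$. A minimum-norm interpolator therefore minimizes $B$ up to a factor $1+o(1)$.

We rescale so that $\|W_l\|_F=1$ for $l\ge2$ and $\|W_1\|_F=B$. Let $U$ be the nuisance block of $W_1$. For all inputs $x,x'$, and for the nuisance $\xi$ of a test point,
$$\|f(x)-f(x')\|\le\|W_1(x-x')\|,\qquad \mathbb E\|U\xi\|^2=O(B^2/d). \tag{2}$$

For an index set $J$ independent of the $\zeta_i$, let $Z_J$ have columns $\zeta_i$, $i\in J$. By Vershynin (2018, Theorem 4.6.1), with probability at least $1-2e^{-|J|}$,
$$\text{all singular values of }Z_J\text{ are within }O\big(\sqrt{|J|/d}\big)\text{ of }1. \tag{3}$$
We also use that one-hidden-layer networks are uniformly dense in the continuous functions on a compact set (Leshno et al., 1993), and hence dense in $L^2(\nu)$.

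### A.1 Two lemmas

Let $S$ be a ball of radius $R_0$ about the origin that contains the support of $\nu$. Define classes of $1$-Lipschitz functions on $S$ by
$$\mathcal G_1=\{\langle v,\cdot\rangle+b:\|v\|\le1\},\qquad \mathcal G_{l+1}=\Big\{b+\sum_jc_j(g_j)_+:\ g_j\in\mathcal G_l,\ \sum_j|c_j|\le1\Big\},$$
with $b$ arbitrary. For a sample size $N$, call a function *tame* if it lies in $C\sqrt N\,\mathcal G_l$, where $C$ and $l$ do not depend on $N$. Bounded linear combinations, maxima and minima of boundedly many tame functions are tame.

Fix the nuisance input of a network. By induction and Cauchy–Schwarz, as in Neyshabur et al. (2015), the $j$-th preactivation of layer $l$ lies in
$$2^{l-1}\,\|\text{row }j\text{ of }W_l\|\prod_{l'<l}\|W_{l'}\|_F\cdot\mathcal G_l .$$
So if $B=O(\sqrt N)$, each output is a tame function of $s$, whatever the widths and biases.

**Lemma 8.** *Let $(s_i,y_i)_{i\le N}$ be i.i.d. from a fixed law with $s_i\sim\nu$. Fix $C,l,T$. Let $\varphi(t,s,y)$ be bounded, measurable, and uniformly Lipschitz in $t\in[-T,T]$. Then, in probability,*
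$$\sup_{h\in C\sqrt N\mathcal G_l,\ |h|\le T}\Big|\frac1N\sum_i\varphi(h(s_i),s_i,y_i)-\mathbb E\,\varphi(h(s),s,y)\Big|\to0.$$

*Proof.* Put $\mathcal G_l^0=\{g-g(0):g\in\mathcal G_l\}$, a class bounded by $R_0$. We show by induction that it is $\nu$-Donsker. Uniformly bounded Donsker classes are closed under subsets, symmetric convex hulls, and Lipschitz combinations of finitely many classes (van der Vaart and Wellner, 1996, Theorems 2.10.1, 2.10.3 and 2.10.6).

The class $\mathcal G_1^0$ is bounded and finite-dimensional, hence Donsker. For $g\in\mathcal G^0_l$, the function $(g+b)_+-b_+$ does not change when $b$ is clipped to $[-R_0,R_0]$. So $\mathcal G^0_{l+1}$ lies in the symmetric convex hull of
$$\{(g+b)_+-b':\ g\in\mathcal G_l^0,\ |b|,|b'|\le R_0\},$$
which completes the induction.

For $h$ as in the statement, $g=(h-h(0))/(C\sqrt N)$ belongs to $\mathcal G^0_l$ and satisfies $\|g\|_\infty\le2T/(C\sqrt N)$. With $\nu_N$ the empirical measure,
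$$(\nu_N-\nu)h=C\sqrt N\,(\nu_N-\nu)g.$$
The empirical process of a Donsker class is asymptotically equicontinuous, and $0\in\mathcal G_l^0$. The right side therefore tends to zero in probability, uniformly in $h$. By boundedness it does so in mean.

By desymmetrization, the Rademacher complexity of the class of such $h$ tends to zero. The contraction inequality preserves this after applying $\varphi$, and symmetrization gives the claim. ∎

**Lemma 9.** *Let $g$ be a fixed one-hidden-layer network on $\mathbb R^k$. Suppose that $y_i(g(s_i)+\langle w,\xi_i\rangle)\ge1$ for all $i$, where $\|w\|\le A$ and $A\to\infty$. Then every minimum-norm interpolator has $B\le(1+o(1))A$.*

*Proof.* Use one first-layer neuron with weight $w$, outgoing weight $1$, and a bias that makes it positive on the training set. Add the neurons of $g$, with incoming weights and biases multiplied by $\sqrt A$ and outgoing weights divided by $\sqrt A$. Then $\|W_1\|_F^2\le A^2+O(A)$ and $\|W_2\|_F^2=1+O(1/A)$.

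Pass the resulting scalar through the remaining layers with weight $1$ and large biases, and remove the accumulated bias at the output. This network interpolates, and its product of norms is at most $(1+o(1))A$. ∎

### A.2 The main argument

Let $I=\{1,\dots,m\}$ in the dense regime, and let $I$ be the set of flipped examples in the sparse regime. Write $N=|I|$, $Z=Z_I$, $\tau_i=\tau(s_i)$ and $r_i=y_i-\beta(s_i)$. For a vector $z$ indexed by $I$, put $\tilde z=(z_i/\tau_i)_{i\in I}$.

Given $I$, the pairs $(s_i,y_i)_{i\in I}$ are i.i.d. from a fixed law $\nu'$ with first marginal $\nu$. We have $N\to\infty$, $N/d\to0$ and $M=\Theta(N)$. By (3) and the law of large numbers,
$$\|Z^\top Z-\mathrm{Id}\|_{\rm op}=o(1),\qquad \|\tilde r\|^2=(1+o(1))M.$$
Since $w^*=Z\tilde r$, this gives $\|w^*\|=(1+o(1))\sqrt M$.

**Step 1: $B\le(1+o(1))\sqrt M$.** Fix $\varepsilon>0$. In the dense regime, choose a one-hidden-layer network $g$ with $\mathbb E(g-\beta)^2\le\varepsilon$. In the sparse regime, choose $g$ with $1+\varepsilon\le f^*g\le1+2\varepsilon$ on the support.

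Let $w$ be the least-norm solution of $\langle w,\xi_i\rangle=y_i-g(s_i)$ for $i\in I$. Then
$$\|w\|^2=(1+o(1))\sum_{i\in I}\frac{(y_i-g(s_i))^2}{\tau_i^2}\le(1+O(\varepsilon)+o(1))M.$$
In the sparse regime the remaining $\xi_i$ are independent of $w$, so
$$\max_{i\notin I}|\langle w,\xi_i\rangle|=O\big(\sqrt{M\log m/d}\big)=o(1).$$
Those examples therefore also have margin at least $1$. Apply Lemma 9 and let $\varepsilon\to0$. By (2), it follows that $\mathbb E\|U\xi\|^2=o(1)$.

**Step 2: the nuisance supplies the residuals.** Let $f_0(s)=f(s,0)$, and let $\bar f$ be $f_0$ clipped to $[-1,1]$. Both are tame. Put
$$\Delta_i=f(x_i)-f_0(s_i),\qquad e_i=y_i-\bar f(s_i).$$
Either $e_i=0$, or $y_i\Delta_i\ge1-y_if_0(s_i)\ge y_ie_i>0$. In both cases $e_i^2+(\Delta_i-e_i)^2\le\Delta_i^2$. With (2), this gives for every index set $J$
$$\sum_{i\in J}\frac{e_i^2+(\Delta_i-e_i)^2}{\tau_i^2}\le\sum_{i\in J}\frac{\Delta_i^2}{\tau_i^2}\le\|UZ_J\|_F^2\le B^2\|Z_J\|_{\rm op}^2. \tag{4}$$

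We claim that
$$\mathbb E(\bar f-\beta)^2=o(1). \tag{5}$$
In the dense regime, Lemma 8 gives
$$\|\tilde e\|^2=M+m\,\mathbb E\big[(\bar f-\beta)^2/\tau^2\big]+o(m).$$
By (4) and Step 1, the left side is at most $(1+o(1))M$, which proves (5).

In the sparse regime, apply (3) and (4) to the unflipped examples. The average of $(f^*-\bar f)^2$ over them is $O(M/m+M/d)=o(1)$. Lemma 8, applied to that sample, proves (5).

By (5) and Lemma 8, $\|\tilde e-\tilde r\|^2=o(M)$. Substituting this into (4) with $J=I$, we obtain
$$\|\tilde\Delta-\tilde r\|=o(\sqrt M),\qquad B=(1+o(1))\sqrt M. \tag{6}$$

We also need $f_0-\beta\to0$ in probability on $\{0<\eta<1\}$. In the dense regime this follows from (5), because $|\beta|<1$ there. In the sparse regime, (5) gives $f^*f_0\ge1-o(1)$ in probability. For the other direction, each flipped example satisfies
$$f^*(s_i)f_0(s_i)\le|\Delta_i|-1\le1+|\Delta_i-r_i|.$$
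By (6) and Lemma 8, applied to $f_0$ clipped to $[-2,2]$, we get $f^*f_0\le1+o(1)$ in probability.

**Step 3: the first layer has rank one.** Let column $i$ of $P_l$ be the difference between the layer-$l$ preactivations at $x_i$ and at $(s_i,0)$, divided by $\tau_i$. Define $Q_l$ in the same way from the activations. Then
$$P_1=UZ,\qquad P_{l+1}=W_{l+1}Q_l,\qquad P_L=\tilde\Delta^\top.$$
Each entry of $Q_l$ is the corresponding entry of $P_l$ times a number $D\in[0,1]$. Since $(1-D)^2\le1-D^2$,
$$\|P_l-Q_l\|_F^2\le\|P_l\|_F^2-\|Q_l\|_F^2\le\|P_l\|_F^2-\|P_{l+1}\|_F^2.$$
By (6), the sum of the right sides over $l<L$ is $o(M)$.

Put $a^\top=W_L\cdots W_2$, so that $\|a\|\le1$. Then
$$\|P_L-a^\top UZ\|=\Big\|\sum_{l<L}W_L\cdots W_{l+1}(Q_l-P_l)\Big\|=o(\sqrt M).$$
Multiplying by $\tilde r$ and using (6) gives $a^\top Uw^*=(1+o(1))M$. Hence
$$\|W_1-aw^{*\top}\|_F^2=B^2-2a^\top Uw^*+\|a\|^2\|w^*\|^2=o(M).$$
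This proves part 1. Together with (2), it also gives, for all $x$ and $\delta$,
$$|f(x+\delta)-f(x)|\le|\langle w^*,\delta\rangle|+o(\sqrt M)\,\|\delta\|. \tag{7}$$

**Step 4: from training points to test points.** Put $v=w^*/\|w^*\|^2$ and
$$h_t(s)=f(s,tv)-f_0(s)-t.$$
By (7), the map $t\mapsto f(s,tv)$ is $(1+o(1))$-Lipschitz.

Step 3 gives $Uv=a+o(1)$ and $\|UZ-a\tilde r^\top\|_F=o(\sqrt M)$. Therefore
$$\sum_{i\in I}\|U(\xi_i-r_iv)\|^2=o(N).$$
By (2) and (6), it follows that $\sum_{i\in I}h_{r_i}(s_i)^2=o(N)$.

If $t$ lies between $0$ and $r_i$, the Lipschitz bound on the two subintervals gives $|h_t(s_i)|\le|h_{r_i}(s_i)|+o(1)$. For fixed $t\in[-2,2]$, the function $h_t$ is tame and bounded by $5$. Lemma 8 yields
$$\mathbb E\big[|h_t(s)|\,\omega_t(s)\big]=o(1),\qquad \omega_t(s)=\nu'\big[t\text{ lies between }0\text{ and }y-\beta(s)\mid s\big].$$
The function $\omega_t$ does not depend on $m$. In both regimes it is positive whenever $0<\eta(s)<1$ and $|\beta(s)+t|\le1$. So $h_t\to0$ in probability on that set.

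Apply this to a finite grid of values $t$. Rounding $t$ towards zero preserves $|\beta+t|\le1$, and $h_t$ is $3$-Lipschitz in $t$. The convergence is thus uniform over all such $t$.

Now let $\|\delta\|\le C/\sqrt M$ and $t=\langle w^*,\delta\rangle$. The vector $\delta-tv$ is the projection of $\delta$ orthogonal to $w^*$. By (2) and (7),
$$|f(x+\delta)-f(s,tv)|\le\|U\xi\|+o(1).$$
Since $f(s,tv)=f_0(s)+t+h_t(s)$, part 2 follows.

**Step 5: the adversarial risk.** If $\|\delta\|\le c/\sqrt M$, then (2) and Step 1 give
$$f^*(s)f(x+\delta)\ge f^*(s)f_0(s)-\|U\xi\|-c-o(1). \tag{8}$$
Together with (5), this proves the upper bound in part 3.

For the lower bound, (2) and (5) show that points with $\eta(s)=1$ are misclassified outside a set of probability $o(1)$. Suppose instead that $0<\eta(s)<1$ and $f^*\beta\le c-2\varepsilon$, where $0<\varepsilon<\min(1,c)$. Take
$$\delta=-f^*(s)\min\{c-\varepsilon,\ 1+f^*(s)\beta(s)\}\,v.$$
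Then $\|\delta\|\le c/\sqrt M$ with high probability, and $f^*\cdot(\beta+\langle w^*,\delta\rangle)\in[-1,-\varepsilon]$. Apply part 2 with accuracy $\varepsilon/2$, and let $\varepsilon\to0$. ∎

## B Proof of Theorem 4

Rescale the inputs so that $\tau=1$, and normalize the network as in Appendix A. Below, $C$ denotes constants depending only on $K$, $L$ and $\pi$. Fitting the one-hot labels linearly in $\xi$ shows that $B^2\le Cm$.

Put $u_i=U\xi_i$, and let $q_i$ be the difference between the first-layer activations at $x_i$ and at $(s_i,0)$. Let $G_s(q)$ be the output when $q$ is added to the first-layer activations at $(s,0)$. Thus $f(x_i)=G_{s_i}(q_i)$. For fixed $q$, the coordinates of $G_s(q)$ are tame in $s$. Fix a large $T$ and a small $\kappa<1/10$.

**Step 1: rebuilding the network.** Suppose we have signals $\hat s_c$ and vectors $q_{cy}$ such that $\|q_{cy}\|\le T$ and $\operatorname{mar}_yG_{\hat s_c}(q_{cy})\ge1-5\kappa$ for all $c,y$. We claim that
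$$B^2\le(1-5\kappa)^{-2}\,m\sum_{c,y}\pi_{cy}\|q_{cy}\|^2+o(m). \tag{9}$$

Write $c_i=f^*(s_i)$. Replace the first layer by the least-norm linear map sending each $\xi_i$ to $q_{c_iy_i}$. Give it large biases, and remove them in the next layer. By (3), its squared norm is $m\sum\pi_{cy}\|q_{cy}\|^2+o(m)$. Keep $W_2,\dots,W_L$.

We first show that class-dependent biases of bounded norm reproduce the margins. For $l\ge2$, let $z^l_c$ be the layer-$l$ preactivation at $(\hat s_c,0)$, and let $p^l_{cy}$ be its change caused by $q_{cy}$. Then $\|p^l_{cy}\|\le T$.

For $l<L$, clip coordinate $j$ of $z_c^l$ to absolute value at most $\max_y|p^l_{cy,j}|$, and call the result $\hat z^l_c$. This does not alter $\sigma(z+p^l_{cy})-\sigma(z)$, and $\|\hat z_c^l\|\le\sqrt K\,T$. Since every label is reached with positive margin, the coordinates of $z^L_c$ differ by at most $2T$. Subtract their mean to get $\hat z^L_c$. The biases $\hat z^2_c$ in layer $2$, and $\hat z^l_c-W_l\sigma(\hat z^{l-1}_c)$ in layer $l>2$, are bounded and give the required margins.

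These biases can be supplied at negligible cost. Approximate the one-hot encoding of $f^*$ in $L^2(\nu)$, correct the training errors linearly in $\xi$, and let the approximation error tend to zero slowly. This gives a one-hidden-layer network that outputs the one-hot encoding of $c_i$ at each $x_i$. After rescaling, its outgoing norm is $1$ and its incoming norm is $A=o(\sqrt m)$.

Run this network in parallel, copy its output forward, and use it to produce the biases. Multiply its layer-$l$ activations by $\Lambda^{L-l}$, where $\Lambda\to\infty$ and $A\Lambda^{L-1}=o(\sqrt m)$. The added weights have norm $o(\sqrt m)$ in the first layer and $O(1/\Lambda)$ in the others. Dividing the output by $1-5\kappa$ gives an interpolator, and (9) follows from minimality.

**Step 2: the first layer wastes almost nothing.** Let $\Pi$ project onto the right singular vectors of $W_2$ with singular value above $\kappa/T$. Its rank is at most $T^2/\kappa^2$.

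Choose a set $\mathcal Q$ of bounded size in the $T$-ball of the range of $\Pi$, such that every point of that ball is within $\kappa$ of a point of $\mathcal Q$ of no larger norm. Define
$$\Phi(s,y)=\min\Big\{T^2,\ \min_{q\in\mathcal Q}\Big[\|q\|^2+\frac{T^2}{\kappa}\big(1-4\kappa-\operatorname{mar}_yG_s(q)\big)_+\Big]\Big\}.$$
This function is bounded and tame in $s$.

Let $\mathcal A=\{i:\|u_i\|\le T\}$. For $i\in\mathcal A$, the point $q\in\mathcal Q$ chosen for $\Pi q_i$ satisfies $\|W_2(q-q_i)\|\le2\kappa$. Its margin is at least $1-4\kappa$, so $\Phi(s_i,y_i)\le\|\Pi q_i\|^2$. In particular, $\Phi(s_i,y_i)\le\|u_i\|^2$ for every $i$, whether or not $i\in\mathcal A$.

By Lemma 8,
$$\mathbb E\,\Phi(s,y)=\frac1m\sum_i\Phi(s_i,y_i)+o(1)\le C.$$
By averaging within each class, there are signals $\hat s_c$ with $\sum_{c,y}\pi_{cy}\Phi(\hat s_c,y)\le\mathbb E\Phi$. For large $T$, every $\Phi(\hat s_c,y)$ is then below $T^2$. The minimizing $q_{cy}$ therefore has margin at least $1-5\kappa$, and $\|q_{cy}\|^2\le\Phi(\hat s_c,y)$.

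Combining (9) with $\sum_i\|u_i\|^2\le(1+o(1))B^2$ gives
$$\sum_i\big(\|u_i\|^2-\Phi(s_i,y_i)\big)\le C\kappa m.$$
As in Step 3 of Appendix A, $\|u_i-q_i\|^2\le\|u_i\|^2-\|q_i\|^2$. Hence $\|u_i-\Pi q_i\|^2\le2(\|u_i\|^2-\|\Pi q_i\|^2)$, and
$$\sum_{i\in\mathcal A}\|(\mathrm{Id}-\Pi)u_i\|^2\le C\kappa m. \tag{10}$$

**Step 3: the perturbations.** Put $\lambda^2=\kappa^3/T^2$. Let $\Pi'$ project onto the left singular vectors of $U$ with singular value at least $\lambda\sqrt m$. Its rank is at most $C/\lambda^2$. With $u_i'=(\mathrm{Id}-\Pi')u_i$, (3) gives
$$\sum_i\|\Pi u_i'\|^2\le2\|\Pi(\mathrm{Id}-\Pi')U\|_F^2\le2\kappa m.$$
Also $\|u_i'\|^2=\langle u_i,\Pi u_i'\rangle+\langle(\mathrm{Id}-\Pi)u_i,u_i'\rangle$. By Cauchy–Schwarz and (10), $\sum_{i\in\mathcal A}\|u_i'\|^2\le C\sqrt\kappa\,m$. So all but a fraction $C(T^{-2}+\sqrt\kappa)$ of the indices satisfy $\|u_i\|\le T$ and $\|u_i'\|\le1/16$.

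Take a $1/16$-net of the $T$-ball in the range of $\Pi'$. Each net point equals $U\delta$ for some $\delta$ with $\|\delta\|\le T/(\lambda\sqrt m)$. Let $\mathcal T$ consist of these $\delta$. Its size is bounded.

By (2), each of the indices above has some $\delta\in\mathcal T$ with $\operatorname{mar}_{y_i}f(s_i,\delta)\ge3/4$. Apply Lemma 8 to the tame functions
$$\min\Big\{1,\big(\tfrac34-\max_{\delta\in\mathcal T}\operatorname{mar}_yf(s,\delta)\big)_+\Big\}.$$
Every label has conditional probability at least $\min\pi_{cy}$ at every $s$. By Markov's inequality, outside a set of signals of probability $C(T^{-2}+\sqrt\kappa)+o(1)$, every label is reached with margin at least $1/2$. By (2), the test nuisance changes these margins by $o(1)$ in probability. Take $T$ large and $\kappa$ small. ∎

## C Proof of Proposition 5

Fix a one-hidden-layer network $g$ with $1\le f^*g\le2$ on the support.

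Without noise, $g$ interpolates, so $B\le B_0$ for a constant $B_0$. By (4) and Lemma 8, $\mathbb E(\bar f-f^*)^2=o(1)$. By (2), the risk at radius $1/(2B_0)$ is $o(1)$. This proves part 1.

For part 2, let $\xi_i^\dagger$ be the dual basis of $\xi_1,\dots,\xi_m$ in their span. By (3), the matrix with these columns has operator norm $(1+o(1))/\tau$. For a nonempty index set $J$, take $|J|$ columns of a Hadamard matrix $H$ of order $q<2|J|$, and put
$$\Psi_J(\xi)=\frac1q\sum_{j=1}^q\Big|\sum_{i\in J}H_{ji}\langle\xi_i^\dagger,\xi\rangle\Big|\ \le\ \Big(\sum_{i\in J}\langle\xi_i^\dagger,\xi\rangle^2\Big)^{1/2}.$$
Set $\Psi_\emptyset=0$. This seminorm is $O(1)$-Lipschitz and satisfies $\Psi_J(\xi_i)=\mathbf 1\{i\in J\}$. At a test point, $\mathbb E\Psi_J(\xi)^2=O(m/d)$.

Let $J_\pm$ be the flipped examples with observed label $\pm1$. The function $g+3\Psi_{J_+}-3\Psi_{J_-}$ interpolates and is $O(1)$-Lipschitz. It has margin $1-o(1)$ at test points in probability, so it is robust at a constant radius.

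Each absolute value takes two ReLUs. The sum over all neurons of $|\text{outgoing weight}|\cdot\|\text{incoming weight}\|$ is at most
$$(6+o(1))\frac{\sqrt{|J_+|}+\sqrt{|J_-|}}{\tau}\le(6+o(1))\frac{\sqrt{2\eta m}}{\tau}\le(6+o(1))\sqrt M.$$
After balancing each neuron, this sum equals $\|W_1\|_F\|W_2\|_F$. Extend to depth $L$ with the map $t\mapsto\max(t,-1)$, which has weight $1$ and preserves signs and interpolation. By (6), the minimum cost is $(1+o(1))LM^{1/L}$, which gives the stated ratio. ∎

## D Proof of Theorem 6

Put $\beta=(1-2\eta)f^*$. If $n\le\eta m$ labels are flipped, then
$$\sum_i(y_i-\beta(s_i))^2=4\eta^2(m-n)+4(1-\eta)^2n\le4\eta(1-\eta)m.$$
By the triangle inequality, Step 1 of Appendix A still gives $B\le(1+o(1))\sqrt M$. So (4) yields $\sum_ie_i^2\le(4\eta(1-\eta)+o(1))m$.

Fix $c<c'<c''<1$. An unflipped example with $f^*\bar f(s_i)\le c''$ has $e_i^2\ge(1-c'')^2$. The fraction of all examples with $f^*\bar f(s_i)\le c''$ is therefore at most
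$$\eta+\frac{4\eta(1-\eta)}{(1-c'')^2}+o(1).$$
The signals are still i.i.d. Lemma 8, applied to a ramp between $c'$ and $c''$, gives the same bound for $\mathbb P[f^*\bar f\le c']$. Apply (8) and let $c''\downarrow c$. ∎

## E Proof of Theorem 7

Write $\hat x=(x,1)$ and $\hat w_j=(w_j,b_j)$. The KKT conditions give multipliers $\lambda_i\ge0$, which vanish unless $y_iF(x_i)=1$, such that
$$\hat w_j=a_j\sum_i\lambda_iy_iD_{ij}\hat x_i,\qquad a_j=\sum_i\lambda_iy_i\,\sigma(\langle\hat w_j,\hat x_i\rangle).$$
Here $D_{ij}\in[\alpha,1]$ is a subgradient of $\sigma$ at $\langle\hat w_j,\hat x_i\rangle$.

Taking the inner product of the first equation with $\hat w_j$ gives $\|\hat w_j\|=|a_j|$. Multiplying the second by $a_j$ and summing gives $\sum_ja_j^2=\sum_i\lambda_i$. Call this number $B$.

**The network is steep along $u$.** As in the perceptron-style argument of Brutzkus et al. (2018), we correlate each neuron with the separator:
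$$a_j\langle w_j,u\rangle=a_j^2\sum_i\lambda_iD_{ij}\,y_i\langle u,x_i\rangle\ge\alpha\gamma Ba_j^2.$$
All slopes of $\sigma$ are at least $\alpha$. Hence, for every $x$ and $t\ge0$,
$$F(x+tu)-F(x)\ge\alpha^2\gamma B^2t. \tag{11}$$

**Its normalized test margin is small.** Put $\phi(x)=(f^*(x)F(x)/B)_+\in[0,R]$. The function $F/B$ lies in the symmetric convex hull of $\{\sigma(\langle\hat w,\hat x\rangle):\|\hat w\|\le1\}$. By contraction, the class of all such $\phi$ has Rademacher complexity at most $2R/\sqrt N$ on $N$ points.

The flipped and the unflipped inputs form two i.i.d. samples, each of size at least $n$. By symmetrization and McDiarmid's inequality, with probability at least $1-p$ every such $\phi$ satisfies
$$\mathbb E\phi\le\operatorname{avg}_{\rm flipped}\phi+\kappa,\qquad \operatorname{avg}_{\rm unflipped}\phi\le\mathbb E\phi+\kappa,$$
where
$$\kappa=\frac{R}{\sqrt n}\Big(4+\sqrt{\tfrac12\log(2/p)}\Big).$$
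Our $\phi$ vanishes on the flipped inputs, so $\mathbb E\phi\le\kappa$. It is at least $1/B$ on the others, so $1/B\le2\kappa$.

By (11), the perturbation $-\rho f^*(x)u$ fails only if $\phi(x)\ge\alpha^2\gamma B\rho$. By Markov's inequality, this has probability at most
$$\frac{\kappa}{\alpha^2\gamma B\rho}\le\frac{2\kappa^2}{\alpha^2\gamma\rho}\le\frac{(64+2\log(2/p))R^2}{\alpha^2\gamma n\rho}.\qquad∎$$
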